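# Wrap-Around Output Quantization Attains the Minimal Data Rate under DoS Attacks for Noise-Free Plants without Unstable Eigenvalue Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Encoders designed against Denial-of-Service (DoS) attacks usually enlarge their range so that the output never overflows. We ask what this precaution costs. The plant is linear, noise-free, stabilizable and detectable, an initial state bound is known, and deliveries are acknowledged. At most $\Pi_d+\nu_dk$ of the first $k$ packets are blocked, where $\Pi_d$ and $\nu_d<1$ are known.

First, assume that no ratio of two distinct eigenvalues of modulus at least one is a root of unity. Let the encoder multiply the current output by a gain and send the integer part modulo $N$, where the gain depends only on the time and the number of lost packets. We prove that exponential convergence is achievable if and only if $(1-\nu_d)\log N>\sum_{|\lambda|\ge1}\log|\lambda|$. No encoder does better, even one that measures the whole state.

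Next, for single-output plants with distinct positive eigenvalues, we derive a lower bound for all adaptive quantizers of the current output whose cells are intervals. On some plants they need a number of levels exponential in the order, whereas two wrap-around levels suffice.

## 1. Introduction

A feedback loop closed over a network has a limited data rate, and an attacker may jam it. Without attacks, the rate needed for stabilization is
$$H:=\sum_{|\lambda|\ge1}\log|\lambda|,$$
where the sum runs over the eigenvalues of the plant with multiplicity [11, 16]. For partially observed plants, the classical encoders that attain this rate reconstruct the state at the sensor. DoS attacks are commonly described by bounds on their duration and frequency [6]. For state feedback, Feng et al. [8] obtained sufficient rates for each Jordan block under such bounds.

Wakaiki, Cetinkaya and Ishii [17] studied a lighter architecture, in which the sensor only applies a uniform quantizer to the current output. Its range grows during an attack so that it always contains the output. Their simplest encoder is centered at the origin, and its range depends only on the time and the number of lost packets [17, Corollary 3.18]. In their example this simplicity costs additional data rate. Liu et al. [9] extended the approach to attacked input channels and to protocols without acknowledgments. Casini, Garulli and Vicino [5] studied adaptive thresholds for estimation without attacks. The rate conditions of [9, 17] are sufficient ones, expressed through matrix norms.

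We ask whether the quantizer has to contain the output at all. Suppose that the simplest encoder of [17] is allowed to overflow, with the index wrapping around modulo $N$. How many levels does it then need?

The difficulty comes from the DoS model of [17], which restricts the attacker only on intervals that start at time zero. The attacker can stay idle until time $t$ and then block about $\nu_dt/(1-\nu_d)$ consecutive packets. At time $t$ the controller must therefore know each unstable mode $\lambda$ to an accuracy of about $|\lambda|^{-\nu_dt/(1-\nu_d)}$. These accuracies differ exponentially between modes, but the output mixes the modes. To avoid wasting bits, the encoder has to convey fine digits of one mode that are buried under the much larger uncertainty of the others.

We first show that wrap-around encoders can do this (Theorem 3.2). For noise-free, stabilizable and detectable plants without unstable eigenvalue cycles, with known initial and DoS bounds, they achieve exponential convergence exactly when $(1-\nu_d)\log N>H$. This is also the limit for arbitrary encoders. Multiple outputs, complex eigenvalues and Jordan blocks are allowed, and so is every $N\ge2$.

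We then show that overflow can be indispensable (Theorem 4.1). For single-output plants with distinct positive eigenvalues, quantizers with interval cells must pay for resolving the slower modes, including stable ones, as finely as the fastest mode. The gap in $N$ can be exponential in the order of the plant.

Several ingredients have precedents.

- Modulo quantizers are known in source coding [2, 12]. Their closest use in control is by Sukhavasi and Hassibi [15], whose decoder unwraps each sample from its prediction. This gives a sufficient rate in terms of the coefficients of the characteristic polynomial. Our decoder does not unwrap individual samples.
- Confining unwanted signals to few dimensions by a multidimensional grid is the idea of asymptotic interference alignment [3, 4].
- Our list-size argument adapts that of Zyablov and Pinsker [18]. Resolving a list by feedback goes back to Ahlswede [1], and Sahai and Mitter [14] used the plant itself as a feedback path.

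To our knowledge, the alignment of plant modes by a scalar gain (Lemma 3.4) and the resulting data-rate theorem are new.

Section 2 formulates the problem. Section 3 proves the main theorem, Section 4 treats interval quantizers, and Section 5 compares the two on an example.

**Notation.** The nonnegative integers are denoted by $\mathbb Z_+$, and time intervals such as $[0,K)$ consist of integers. We write $|\cdot|$ for the Euclidean norm and $\#S$ for cardinality. Logarithms are natural. On the circle $\mathbb T:=\mathbb R/\mathbb Z$, the distance from $a$ to $0$ is $|a|_{\mathbb T}$. Distance in $\mathbb T^K$ is the maximum over the coordinates.

## 2. Plant, DoS attack and encoders

### 2.1. Plant and channel

The plant is
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,$$
where $x_k\in\mathbb R^n$, $y_k\in\mathbb R^{n_y}$, and $A$ is not Schur stable.

**Assumption 2.1 (Plant).** $(A,B)$ is stabilizable, $(C,A)$ is detectable, and $|x_0|\le E_0$ for a known $E_0>0$.

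At time $k$ the encoder sends a symbol $q_k\in\{0,\dots,N-1\}$, where $N\ge2$ is the size of the whole alphabet. Unless DoS occurs at time $k$, the symbol is delivered and acknowledged at once. The input $u_k$ is a function of the DoS pattern and the delivered symbols up to time $k$, and it reaches the plant unaltered.

### 2.2. DoS attack

Let $\Phi_d(k)$ count the attacked times in $[0,k)$. We use the duration condition of [17].

**Assumption 2.2 (DoS duration).** For known $\Pi_d\ge0$ and $\nu_d\in[0,1)$,
$$\Phi_d(k)\le\Pi_d+\nu_dk\qquad\forall k\in\mathbb Z_+ .$$

**Definition 2.3 (Exponential convergence).** An encoder and a controller achieve exponential convergence if there are $\Omega\ge1$ and $\gamma\in(0,1)$ such that $|x_k|\le\Omega E_0\gamma^k$ for all $k$, all $|x_0|\le E_0$, and all attacks satisfying Assumption 2.2.

### 2.3. Encoders

**Definition 2.4 (Wrap-around and interval encoders).** A *wrap-around encoder* is given by
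$$q_k=\big\lfloor N\,G(k,\Phi_d(k))\,y_k\big\rfloor \bmod N,$$
where the table $G:\mathbb Z_+^2\to\mathbb R^{1\times n_y}$ is fixed in advance.

For $n_y=1$, an *interval encoder* partitions $\mathbb R$ at each time into at most $N$ intervals and reports the one that contains $y_k$. The partition may depend arbitrarily on the earlier symbols and the earlier DoS pattern.

A wrap-around encoder thus reports which of the *cells* $[i/N,(i+1)/N)\subset\mathbb T$ contains $Gy_k$. It stores no measurement, symbol or estimate. For $n_y=1$, all encoders in [17, Section 3] are interval encoders.

The usual volume argument [16] gives a lower bound for every encoder.

**Proposition 2.5.** *If exponential convergence is achieved with some encoder, possibly one that has access to $x_0,\dots,x_k$ at time $k$, then $(1-\nu_d)\log N>H$.*

*Proof.* Fix $t$ and put $T:=\lfloor t/(1-\nu_d)\rfloor$. Attacking exactly the interval $[t,T)$ satisfies Assumption 2.2. The symbols $q_0,\dots,q_{t-1}$ divide the initial states into at most $N^t$ classes. Two states $x_0,x_0'$ in one class receive the same inputs before time $T$, so
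$$|A^T(x_0-x_0')|\le2\Omega E_0\gamma^T. \tag{2.1}$$
Restrict $x_0$ to the invariant subspace of the eigenvalues with $|\lambda|\ge1$, and let $p\ge1$ be its dimension. There each class lies in a set of volume $O(\gamma^{pT}e^{-HT})$. Hence $t\log N\ge T(H+p\log(1/\gamma))-O(1)$. Divide by $T$ and let $t\to\infty$. ∎

## 3. Exponential convergence at the minimal data rate

### 3.1. Main result

We exclude eigenvalue cycles, in the terminology of [13], among the unstable modes.

**Assumption 3.1 (No unstable eigenvalue cycles).** If $\lambda\ne\lambda'$ are eigenvalues of $A$ with $|\lambda|,|\lambda'|\ge1$, then $\lambda/\lambda'$ is not a root of unity.

This holds for almost every $A$, and it permits repeated eigenvalues.

**Theorem 3.2.** *Suppose that Assumptions 2.1, 2.2 and 3.1 hold. There exist a wrap-around encoder and a controller that achieve exponential convergence if and only if*
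$$(1-\nu_d)\log N>H. \tag{3.1}$$

Necessity follows from Proposition 2.5. For sufficiency, we refine the components of $x_0$ one at a time.

Let $X_\mu\subset\mathbb R^n$ be the invariant subspace of the eigenvalues of modulus $\mu$. By the Jordan form, for $\mu>0$, nonzero $x\in X_\mu$ and $|k|\le K$,
$$\log\big(|A^kx|/|x|\big)=k\log\mu+O(\log K), \tag{3.2}$$
where negative powers refer to the restriction of $A$.

In Sections 3.2–3.4 we fix $\varepsilon\in(0,1)$ and $\rho\ge1$ with $X:=X_\rho\ne\{0\}$. We put $p:=\dim X$ and let $P$ be the projection onto $X$ along the other subspaces $X_\mu$. The horizon $K$ is a large integer, and it is chosen after all other parameters. Asymptotic notation refers to $K\to\infty$ and is uniform in the vectors involved and in the parameter $L$ below.

### 3.2. Alignment of the other modes

Let $\tau$ be the least positive integer with $CA^{\tau-1}B\neq0$. It exists, and $\tau\le n$, because the nonzero vectors of $X$ are both reachable and observable.

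We use the Skolem–Mahler–Lech theorem in the following form [7, Chapter 2]. Let the complex numbers $\lambda_j$ be nonzero, with no ratio $\lambda_i/\lambda_j$, $i\ne j$, a root of unity. If the polynomials $Q_j$ are not all zero, then $\sum_jQ_j(k)\lambda_j^k=0$ for only finitely many $k\in\mathbb Z_+$.

**Lemma 3.3.** *There are $c_0>0$ and a periodic sequence $w_k\in\mathbb R^{1\times n_y}$, with $w_kCA^{\tau-1}B\ne0$ for all $k$, such that for all large $K$ and all nonzero $x\in X$ the set*
$$\mathcal B(x):=\{k\in[0,K):|w_kCA^kx|<c_0|A^kx|\}$$
*has at most $\varepsilon K/4$ elements.*

*Proof.* Take a period $R\ge16n_y/\varepsilon$. Choose $w_0,\dots,w_{R-1}$ generically, so that any $n_y$ of them are linearly independent and every $w_iCA^{\tau-1}B$ is nonzero.

Let $x\in X$ be nonzero. By detectability, some $CA^kx$ is nonzero. Hence the sequence $k\mapsto w_iCA^kx$ vanishes identically for fewer than $n_y$ indices $i\in[0,R)$. For every other $i$ it has finitely many zeros, by Assumption 3.1. So there is a positive multiple $T$ of $R$ such that $w_kCA^kx=0$ for at most $\varepsilon T/8$ times $k\in[0,T)$.

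Continuity and compactness of the unit sphere now give $c_0>0$ and $T_*$ with the following property. Every nonzero $x\in X$ has a positive multiple $T\le T_*$ of $R$ such that $|w_kCA^kx|<c_0|A^kx|$ for at most $\varepsilon T/8$ times $k\in[0,T)$. Apply this to $x$, then to $A^Tx$, and so on. We obtain $\#\mathcal B(x)\le\varepsilon(K+T_*)/8$. ∎

The next lemma is the key step. It provides gains under which all the other modes, whatever their size, produce only few patterns modulo one. At the same time, the samples of a vector in $X$ satisfy no small integer relation within a group of times.

**Lemma 3.4.** *Let $1/\eta$ and $J$ be positive integers. For all large $K$ there are a partition of $[0,K)$ into groups of size $O(1)$ and real numbers $h_k$ such that the functionals $f_k(x):=h_kw_kCA^kx$ have the following properties.*

*(a) $K^2\le|h_k|\rho^k\le e^{K^{1/3}}$ for every $k\in[0,K)$.*

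*(b) There is a set $\mathcal Z\subset\mathbb T^K$ with $\#\mathcal Z\le e^{\varepsilon\eta K/2}$ such that $(t_kf_k(z))_{k<K}$ is within distance $\eta$ of $\mathcal Z$, for every $z\in\ker P$ and every real sequence $(t_k)$ that is constant on each group.*

*(c) Let $x\in X$ be nonzero and let $\Gamma$ be a group. If the integers $\kappa_k\in[-J,J]$, $k\in\Gamma\setminus\mathcal B(x)$, are not all zero, then $\big|\sum_k\kappa_kf_k(x)\big|\ge|x|$.*

*Proof.* Let $Z$ be the sum of the $X_\mu$ with $\mu\notin\{0,\rho\}$, and put $d:=\dim Z$. Choose a basis $e_1,\dots,e_d$ of $Z$ with $e_j\in X_{\mu_j}$, and take determinants in this basis. If $d=0$, determinants equal one and sums over $j$ are empty.

*Groups.* Fix an integer $m$ with $(d/m)\log(n/\eta)<\varepsilon\eta/2$. Put $D:=mR\lceil(\log K)^2\rceil$, where $R$ is the period of $w_k$. Every $k\in\mathbb Z_+$ has a unique representation
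$$k=a_0+a_1+\dots+a_d,\qquad a_j=b_jD^j,\quad b_j\in\{0,\dots,m-1\}\quad(1\le j\le d),$$
in which the base-$D$ digits of $a_0\in\mathbb Z_+$ in positions $1,\dots,d$ are multiples of $m$. The times with a common $a_0$ form a grid of $m^d$ points in $[a_0,a_0+D^{d+1})$, indexed by $b=(b_1,\dots,b_d)$.

The groups are the nonempty intersections of these grids with $[0,K)$. There are at most $(K+D^{d+1})/m^d$ of them. Since $R$ divides $D$, the row $w_k$ is constant on each group.

*Gains.* For $z_j$ in the unit ball of $X_{\mu_j}$, consider
$$\Delta_b:=\det\big[A^{-a_1}z_1,\dots,A^{-a_d}z_d\big].$$
This is a multilinear form in $(z_1,\dots,z_d)$. By (3.2), the logarithm of its norm is $-\sum_{j\ge1}a_j\log\mu_j+O(\log K)$. For the lower bound, evaluate it at $z_j=A^{a_j}e_j/|A^{a_j}e_j|$.

A product of $m^d$ multilinear forms of norm one is a nonzero polynomial. By compactness, its maximal modulus on the product of the unit balls is at least a constant $c>0$ that does not depend on the forms. At a maximizer, every factor has modulus at least $c$. Applying this to the normalized forms $\Delta_b$, we fix $z_1,\dots,z_d$ so that
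$$\log|\Delta_b|=-\sum_{j=1}^da_j\log\mu_j+O(\log K)\qquad\text{for all }b.$$
Define $h_k:=e^{D^{d+1}}\rho^{-a_0}\Delta_b$. Then
$$\log(|h_k|\rho^k)=D^{d+1}+\sum_{j=1}^db_jD^j\log\frac{\rho}{\mu_j}+O(\log K). \tag{3.3}$$
The right side is $(1+o(1))D^{d+1}$, which proves (a).

*Proof of (b).* For $z\in Z$, Cramer's rule gives
$$\Delta_b\,z=\sum_{j=1}^d\Delta_{b,j}(z)\,A^{-a_j}z_j,$$
where $\Delta_{b,j}(z)$ is the determinant $\Delta_b$ with its $j$th column replaced by $z$. Therefore
$$\Delta_b\,A^kz=\sum_{j=1}^d\Delta_{b,j}(z)\,A^{k-a_j}z_j .$$
The $j$th term on the right does not depend on $b_j$. So on each group, $t_kf_k(z)$ is a sum of $d$ functions of $b$, each of which ignores one coordinate.

These functions are described by $dm^{d-1}$ numbers. Rounding each of them modulo one to a multiple of $\eta/n$ changes the sum by at most $\eta$. A component of $z$ in $X_0$ affects only the coordinates $k<n$, which we round directly. The set $\mathcal Z$ of all possible results satisfies
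$$\log\#\mathcal Z\le\Big(\frac dm(K+D^{d+1})+n\Big)\log\frac n\eta\le\frac{\varepsilon\eta K}2$$
for large $K$.

*Proof of (c).* If $k\notin\mathcal B(x)$, then by (3.2) the quantity $\log(|f_k(x)|/|x|)$ also has the form (3.3). In particular, $|f_k(x)|\ge2|x|$ for large $K$.

Every $\log(\rho/\mu_j)$ is nonzero. For two distinct indices $b$, the last coordinate in which they differ dominates the difference of the sums in (3.3). These sums therefore differ by at least a positive constant times $D$. Since $D/\log K\to\infty$, any two of the numbers $|f_k(x)|$, $k\in\Gamma\setminus\mathcal B(x)$, differ by a factor of at least $2Jm^d$ for large $K$. Thus $|\sum_k\kappa_kf_k(x)|$ is at least half of the largest $|f_k(x)|$ with $\kappa_k\neq0$. ∎

### 3.3. Choice of the gains

We multiply the gains of each group by a random number. With high probability, every sufficiently large set of delivered symbols then leaves only a short list of possible phase vectors.

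**Lemma 3.5.** *There is $\eta\in(0,1/(100N)]$ such that the following holds for all large $K$ and all $L\in[0,K\log N]$. There are rows $g_k=s_kw_k$ with $|s_k|\ge\rho^{-k}$, $k\in[0,K)$, for which the map*
$$\phi:\mathbb R^n\to\mathbb T^K,\qquad\phi_k(x):=g_kCA^kx\bmod1,$$
*has the following two properties.*

*(i) If $2\le|Px|\le4e^L$, then $|\phi_k(x)|_{\mathbb T}\ge10\eta$ for all but at most $\varepsilon K$ times $k\in[0,K)$.*

*(ii) Let $S\subset[0,K)$ satisfy $\#S\ge pL/\log N+\varepsilon K$, and let $I_k$, $k\in S$, be arcs of length $1/N$. Then there is $\Psi\subset\mathbb T^K$ with $\#\Psi\le e^{\varepsilon\eta K}$ such that $\phi(x)$ is within distance $2\eta$ of $\Psi$ whenever $|Px|\le4e^L$ and $\phi_k(x)\in I_k$ for all $k\in S$.*

*Proof.* Choose $\eta$ so that $1/\eta$ is an integer, $1/\eta\ge100N$, and
$$6N^p(25\eta)^{3\varepsilon/4}<1,\qquad \frac1N+6\eta\le N^{-1+\varepsilon/4}. \tag{3.4}$$
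Fix an integer $r>4\varepsilon^{-1}\log(2/\eta)$. For $\theta\in\{24\eta,\ 1/N+5\eta\}$, the indicator of a closed arc of length $\theta$ is majorized by a trigonometric polynomial of mean at most $\theta+\eta$. Let $J$ bound the degrees of these two polynomials, and apply Lemma 3.4.

*Step 1: Random gains.* For each group $\Gamma$, draw $t_\Gamma$ independently with density $(\sin\pi t/\pi t)^2$. Then
$$\mathbb E\,e^{2\pi i\omega t_\Gamma}=0\qquad\text{for }|\omega|\ge1. \tag{3.5}$$
Put $s_k:=t_\Gamma h_k$ for $k\in\Gamma$. With probability $1-O(1/K)$, every $|t_\Gamma|$ lies in $[K^{-2},K^2]$. Call this event $\mathcal E$. On $\mathcal E$, Lemma 3.4(a) gives $|s_k|\ge\rho^{-k}$.

Let $\mathcal N$ be a maximal $e^{-\sqrt K}$-separated subset of the ball of radius $4e^L$ in $X$. Then $\#\mathcal N\le e^{pL+o(K)}$. On $\mathcal E$, Lemma 3.4(a), (b) and (3.2) show that every $x$ with $|Px|\le4e^L$ has a *representative* $(x',\zeta)\in\mathcal N\times\mathcal Z$ with
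$$|Px-x'|\le1,\qquad|\phi_k(x)-\phi_k(x')-\zeta_k|_{\mathbb T}\le2\eta\quad\forall k\in[0,K). \tag{3.6}$$

*Step 2: Independent tuples.* Call a tuple $(x^1,\dots,x^l)$ in $X$ *independent* if there are sets $\mathcal B_1,\dots,\mathcal B_l$, each of size at most $\varepsilon K/4$, such that
$$\Big|\sum_{j=1}^l\sum_{k\in\Gamma\setminus\mathcal B_j}\kappa_{jk}f_k(x^j)\Big|\ge1$$
for every group $\Gamma$ and all integers $\kappa_{jk}\in[-J,J]$ that are not all zero. This notion does not involve the random numbers.

For an independent tuple, a set $S\subset[0,K)$, and arcs $I_{jk}$ of a common length $\theta$ as above, we have
$$\Pr\big[\phi_k(x^j)\in I_{jk}\ \ \forall j\le l,\ \forall k\in S\big]\le(\theta+\eta)^{l(\#S-\varepsilon K/4)}. \tag{3.7}$$
To see this, drop the conditions with $k\in\mathcal B_j$, majorize the remaining indicators by the trigonometric polynomials, and expand the product. By (3.5), only the constant term has nonzero expectation.

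*Step 3: Property (i).* Suppose that $\mathcal E$ holds and (i) fails. By (3.6), there are $x'\in\mathcal N$ with $|x'|\ge1$, $\zeta\in\mathcal Z$, and a set $S$ with $\#S>\varepsilon K$ on which $|\phi_k(x')+\zeta_k|_{\mathbb T}\le12\eta$. The one-element tuple $(x')$ is independent by Lemma 3.4(c). By (3.7) and (3.4), such data exist with probability at most
$$N^{pK}e^{o(K)}\cdot e^K\cdot2^K\cdot(25\eta)^{3\varepsilon K/4}=o(1).$$

*Step 4: Lists contain no independent $r$-tuple.* Take a set $S$ as in (ii) and closed arcs $I_k'$, $k\in S$, of length $1/N+5\eta$ with left endpoints in $\eta\mathbb Z$. There are at most $(2/\eta)^K$ such choices. Each of them defines a *list*
$$\mathcal L:=\{x'\in\mathcal N:\ \exists\,\zeta\in\mathcal Z\text{ such that }\phi_k(x')+\zeta_k\in I_k'\ \ \forall k\in S\}.$$
Fix an independent $r$-tuple and one vector $\zeta$ for each of its members. By (3.7) and (3.4), all the members satisfy the displayed condition with probability at most
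$$N^{-r(1-\varepsilon/4)(\#S-\varepsilon K/4)}\le N^{-r(\#S-\varepsilon K/2)}\le\big(e^{-pL}N^{-\varepsilon K/2}\big)^r.$$
Hence, for large $K$, some list contains an independent $r$-tuple with probability at most
$$(2/\eta)^K\big(e^{o(K)+\varepsilon\eta K/2}N^{-\varepsilon K/2}\big)^r\le(2/\eta)^Ke^{-r\varepsilon K/4}=o(1).$$
We fix an outcome for which $\mathcal E$ and (i) hold and no list contains such a tuple.

*Step 5: Lists are short.* Let $(x^1,\dots,x^l)$ be a longest independent tuple in a list $\mathcal L$, so $0\le l<r$. For each group $\Gamma$ and each array of integers $\kappa_k,\kappa_{jk}\in[-J,J]$, consider the slab
$$\Big\{x\in X:\Big|\sum_{k\in\Gamma}\kappa_kf_k(x)+\sum_{j=1}^l\sum_{k\in\Gamma}\kappa_{jk}f_k(x^j)\Big|<1\Big\}.$$
There are $O(K)$ slabs. An arrangement of $O(K)$ hyperplanes in $X$ has $O(K^p)$ faces, so membership in the slabs divides $X$ into $O(K^p)$ classes.

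Suppose that $x,\tilde x\in\mathcal L$ lie in one class and $|x-\tilde x|\ge2$. We claim that $(x^1,\dots,x^l,x)$ is independent, with $\mathcal B_{l+1}:=\mathcal B(x-\tilde x)$. If not, some nontrivial combination as in Step 2 has modulus less than one. The coefficients $\kappa_k$ of $x$ in it are not all zero, because $(x^1,\dots,x^l)$ is independent. The corresponding slab contains $x$, and hence also $\tilde x$. Subtraction gives
$$\Big|\sum_{k\in\Gamma\setminus\mathcal B(x-\tilde x)}\kappa_kf_k(x-\tilde x)\Big|<2\le|x-\tilde x|,$$
which contradicts Lemma 3.4(c). This proves the claim, and the claim contradicts the maximality of $l$.

Each class therefore meets $\mathcal L$ in a set of diameter at most $2$. Such a set contains $e^{O(\sqrt K)}$ points of $\mathcal N$, so $\#\mathcal L\le e^{o(K)}$.

Finally, take arcs $I_k$ as in (ii), and choose $I'_k$ to contain the $2\eta$-neighborhood of $I_k$. By (3.6), the representative of every $x$ in (ii) has $x'\in\mathcal L$. Thus $\Psi:=\phi(\mathcal L)+\mathcal Z$ has the required properties. ∎

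### 3.4. Refinement of one component

The encoder does not know the list, so it cannot help to resolve it. The controller does this alone, by using small inputs to shift the output relative to the cell boundaries. It knows the forced response
$$\bar x_k:=\sum_{i<k}A^{k-1-i}Bu_i,$$
and $x_k=A^kx_0+\bar x_k$.

**Proposition 3.6.** *There is $\beta>0$ such that for all large $K$, all $L\in[0,K\log N]$ and all $\ell>0$, there are rows $G_0,\dots,G_{K-1}$ with the following property. Put*
$$M:=\Big\lfloor\frac{pL}{\log N}+4n\varepsilon K\Big\rfloor .$$
*Suppose that at some time the controller knows $c\in X$ with $|Px_0-c|\le\ell e^L$. Suppose that from then on the encoder sends $\lfloor NG_ky_k\rfloor\bmod N$ until $M$ symbols have been delivered, and that these deliveries occur before time $K$. Then, by adding terms $v_k$ with $|v_k|\le\beta\ell\rho^k$ to its nominal inputs during this period, the controller finds $c'\in X$ with $|Px_0-c'|\le\ell$.*

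*Proof.* Take $g_k$ from Lemma 3.5. Put $G_k:=2g_k/\ell$ and $x^*:=2(x_0-c)/\ell$. Then $|Px^*|\le2e^L$, and modulo one
$$G_ky_k=\phi_k(x^*)+\delta_k,\qquad\delta_k:=G_kC(A^kc+\bar x_k).$$
The controller knows the offsets $\delta_k$. Call $x\in\mathbb R^n$ *consistent* if $|Px|\le2e^L$ and $\phi_k(x)+\delta_k$ lies in the reported cell at every delivery so far in the period. The vector $x^*$ is always consistent.

*Listening.* The controller first waits for $\lceil pL/\log N+\varepsilon K\rceil$ deliveries. Lemma 3.5(ii) then gives a set $\Psi$ that approximates $\phi(x)$ within $2\eta$ for every consistent $x$.

Call a pair $\psi,\psi'\in\Psi$ *far* if $|\psi_k-\psi'_k|_{\mathbb T}\ge6\eta$ for all but at most $\varepsilon K$ times. If $x,x'$ are consistent and $|P(x-x')|\ge2$, then their approximants form a far pair, by Lemma 3.5(i) applied to $x-x'$.

*Splitting.* An offset $\delta$ *splits* a pair at time $k$ if no cell meets both arcs $\psi_k+\delta+[-2\eta,2\eta]$ and $\psi'_k+\delta+[-2\eta,2\eta]$. If $|\psi_k-\psi_k'|_{\mathbb T}\ge6\eta$, the splitting offsets have measure at least $2\eta$. Indeed, order the pair so that $\psi'_k-\psi_k\in[6\eta,1/2]$, and place the right endpoint of the first arc in $(-2\eta,0)$. The first arc then lies in the cell $[-1/N,0)$. The second lies in $(0,1/2)$, which is disjoint from that cell.

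Give every far pair the weight one. An *update* at time $k$ with offset $\delta$ acts as follows.

- If $|\psi_k-\psi'_k|_{\mathbb T}<6\eta$, the weight of the pair is multiplied by $1-2\eta$.
- Otherwise the weight becomes zero if $\delta$ splits the pair, and is unchanged if it does not.

Averaging over $\delta$ shows that some offset reduces the total weight to at most $1-2\eta$ times its value. After $\lfloor2\varepsilon K\rfloor+1$ such updates at distinct times, the total weight is less than
$$e^{2\varepsilon\eta K}(1-2\eta)^{2\varepsilon K}\le(1-2\eta)^{\varepsilon K}.$$
A far pair that was never split has weight at least $(1-2\eta)^{\varepsilon K}$. So by then every far pair has been split.

*Steering.* Since $C\bar x_{k+\tau}=CA^\tau\bar x_k+CA^{\tau-1}Bu_k$, the controller can give $\delta_{k+\tau}$ any value modulo one by adding to $u_k$ a term with
$$|v_k|\le\frac1{|G_{k+\tau}CA^{\tau-1}B|}\le\frac{\ell\rho^{k+\tau}}{2\min_i|w_iCA^{\tau-1}B|}=:\beta\ell\rho^k .$$
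Starting at the last delivery of the listening phase, it does so at each time $k$ with $k+\tau<K$, after processing any symbol of time $k$. It chooses the offset that is best for the current weights.

An update is performed at a delivery whenever at least $\tau$ steps have passed since the previous update, or since the end of listening in the case of the first update. The offset at such a delivery was computed from the weights that are still current. Each update uses at most $\tau\le n$ deliveries. The total number of deliveries needed is therefore at most $pL/\log N+(2n+1)\varepsilon K+n+1$, which does not exceed $M$ for large $K$.

At the end, all consistent $x,x'$ satisfy $|P(x-x')|<2$. The controller picks a consistent $x$ and sets $c':=c+\ell Px/2$. ∎

### 3.5. Proof of Theorem 3.2

It remains to prove sufficiency. Let $\rho_1,\dots,\rho_Q$ be the distinct eigenvalue moduli that are at least one. Let $P_j$ and $p_j$ be the corresponding projections and dimensions. By (3.1), we can choose first $\alpha_j>\log\rho_j$, then $\vartheta>1$, and then $\varepsilon\in(0,1)$, so that
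$$\alpha_j>\vartheta\log\rho_j\quad\forall j,\qquad
\sigma:=\frac{\sum_jp_j\alpha_j}{\log N}+\frac{4nQ\varepsilon\vartheta}{\vartheta-1}<1-\nu_d .$$
Choose $K_1$ so large that $(1-\nu_d-\sigma)K_1\ge\Pi_d$ and Proposition 3.6 applies to every $\rho_j$ for all $K\ge K_1$. Put
$$K_0:=0,\qquad K_{s+1}:=\lceil\vartheta K_s\rceil\quad(s\ge1),\qquad\ell_0:=E_0\max_j\|P_j\|.$$

The controller keeps estimates $c_j$ of $P_jx_0$, which are initially zero. Round $s=1,2,\dots$ consists of $Q$ consecutive stages. Stage $j$ applies Proposition 3.6 to $\rho_j$ with
$$K=K_s,\qquad L=\alpha_j(K_s-K_{s-1}),\qquad\ell=\ell_0e^{-\alpha_jK_s}.$$
Here $L\le K\log N$ because $\alpha_j<\log N$.

Each stage lasts for a prescribed number of deliveries, so $k-\Phi_d(k)$ determines the current stage. The gain is therefore a function of $(k,\Phi_d(k))$, and we have a wrap-around encoder.

Rounds $1,\dots,s$ use at most $\sigma K_s$ deliveries, since $\sum_{i\le s}K_i\le K_s\vartheta/(\vartheta-1)$. If time $k$ belongs to round $s$, then
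$$(1-\nu_d)k-\Pi_d\le k-\Phi_d(k)<\sigma K_s\le(1-\nu_d)K_s-\Pi_d .$$
Thus $k<K_s$, as Proposition 3.6 requires. By induction, $|P_jx_0-c_j|\le\ell_0e^{-\alpha_jK_{s-1}}$ throughout round $s$. For $s\ge2$ we also have $k\le K_s-1<\vartheta K_{s-1}$, and hence
$$|P_jx_0-c_j|\le\ell_0e^{-\alpha_jk/\vartheta}. \tag{3.8}$$

Choose $F$ such that $A-BF$ is Schur stable, and set
$$\hat x_k:=\bar x_k+A^k\sum_jc_j,\qquad u_k:=-F\hat x_k+v_k .$$
The estimation error is $x_k-\hat x_k=A^k(x_0-\sum_jc_j)$. Its stable part decays exponentially. Its other parts do so by (3.2), (3.8) and $\alpha_j>\vartheta\log\rho_j$. The first round ends before the fixed time $K_1$, so it affects only the constant. In stage $j$ of any round, $|v_k|\le\beta\ell_0(\rho_je^{-\alpha_j})^k$.

Consequently, $|x_k-\hat x_k|+|v_k|\le\Omega_1E_0\gamma_1^k$, with $\Omega_1$ and $\gamma_1<1$ independent of $x_0$, $E_0$ and the attack. Exponential convergence follows from
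$$x_{k+1}=(A-BF)x_k+BF(x_k-\hat x_k)+Bv_k .\qquad∎$$

**Remark 3.7.** Assumption 3.1 cannot be dropped, for the reason illustrated in [13] and [17, Example 4.4]. Let $n_y=1$, and suppose that $\lambda^m=\lambda'^m$ for distinct eigenvalues of modulus at least one. Take eigenvectors with $Ce=Ce'=1$. The real or the imaginary part of $e-e'$ is then a state whose free response does not tend to zero and whose output vanishes at all multiples of $m$. If $\nu_d\ge1-1/m$, the attacker can block all other times, and no wrap-around encoder works for any $N$. So for single-output plants, the conclusion of Theorem 3.2 holds for all $\nu_d$ and $N$ exactly when Assumption 3.1 holds.

**Remark 3.8.** Theorem 3.2 is an existence result. The table $G$ comes from a probabilistic argument, and it depends on the exact plant model and on $N$, $E_0$, $\Pi_d$ and $\nu_d$. We do not claim that the controller is computationally efficient or that the overshoot $\Omega$ is moderate.

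## 4. Limitation of interval encoders

The following bound holds however the thresholds are adapted and whatever controller is used.

**Theorem 4.1.** *Let $n_y=1$, and let $0<\lambda_1<\dots<\lambda_p$ be eigenvalues of $A$ that have eigenvectors $e_i$ with $Ce_i=1$. If an interval encoder achieves exponential convergence under Assumption 2.2, then*
$$\log N>\sum_{i=1}^p\Big(\log\lambda_i+\frac{\nu_d}{1-\nu_d}\log\lambda_p\Big). \tag{4.1}$$

*Proof.* The constants implied by $\lesssim$ and $\asymp$ do not depend on the times that appear below. For integers $0\le k_1<\dots<k_p$,
$$\det(\lambda_j^{k_i})_{i,j}\asymp\prod_i\lambda_i^{k_i}. \tag{4.2}$$
The upper bound follows from the rearrangement inequality. For the lower bound, the determinant equals $\prod_{i<j}(\lambda_j-\lambda_i)$ times a Schur polynomial. That polynomial has nonnegative integer coefficients and contains the monomial $\prod_i\lambda_i^{k_i-i+1}$ [10, Chapter I].

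Consider initial states $x_0=\sum_iz_ie_i$, whose free outputs are $c_k(z):=\sum_i\lambda_i^kz_i$. Restrict $z$ to the parallelepiped on which $|c_k(z)|\le a$ for $0\le k<p$, where $a>0$ is so small that $|x_0|\le E_0$.

For $t\ge p$, attack the interval $[t,T)$ as in Proposition 2.5. The symbols divide the parallelepiped into at most $N^t$ classes. The inputs and the partitions are fixed within a class. Hence the closure of a nonempty class is a polytope
$$\mathcal C=\{z:c_k(z)\in I_k,\ 0\le k<t\}$$
with closed intervals $I_k$. By (2.1), the width $w$ of $\mathcal C$ in the coordinate $z_p$ satisfies $w\lesssim(\gamma/\lambda_p)^T$.

Let $z^*$ maximize $z_p$ on $\mathcal C$. By linear programming duality and Carathéodory's theorem, the functional $z_p$ is a nonnegative combination of linearly independent outward normals of constraints active at $z^*$. After padding with zero coefficients, we obtain times $k_1<\dots<k_p<t$ and reals $\xi_i$ such that $z_p=\sum_i\xi_ic_{k_i}(z)$ identically, and $\xi_ic_{k_i}(z^*-z)\ge0$ on $\mathcal C$. These nonnegative terms sum to $z_p^*-z_p\le w$. Therefore
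$$0\le\xi_i\,c_{k_i}(z^*-z)\le w\qquad\forall z\in\mathcal C,\ \forall i. \tag{4.3}$$

Put $W:=(\lambda_j^{k_i})_{i,j}$. By Cramer's rule, $|\xi_i|\det W$ is the minor of $W$ obtained by deleting row $i$ and column $p$. Applying (4.2) to $W$ and to this minor gives
$$|\xi_i|\asymp\lambda_i^{-k_i}\prod_{j>i}\Big(\frac{\lambda_{j-1}}{\lambda_j}\Big)^{k_j}\ge\lambda_i^{-k_i}\Big(\frac{\lambda_i}{\lambda_p}\Big)^t .$$
Together with (4.3), this yields
$$\operatorname{vol}\mathcal C\le\frac{w^p}{\det W\,\prod_i|\xi_i|}\lesssim\gamma^{pT}\lambda_p^{-p(T-t)}\prod_i\lambda_i^{-t}.$$
At most $N^t$ such polytopes cover a set of fixed positive volume. Take logarithms, divide by $t$, and let $t\to\infty$. Since $(T-t)/t\to\nu_d/(1-\nu_d)$ and $\gamma<1$, we obtain (4.1). ∎

**Corollary 4.2.** *Suppose that Assumptions 2.1 and 2.2 hold with $\nu_d>0$ and $n_y=1$. Let $(C,A)$ be observable, with eigenvalues $0<\lambda_1<\dots<\lambda_n$, where $n\ge2$ and $\lambda_n>1$. Then interval encoders require*
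$$\log N>\sum_{i=1}^n\max\Big\{0,\ \log\lambda_i+\frac{\nu_d}{1-\nu_d}\log\lambda_n\Big\}.$$
*If $\lambda_{n-1}>\lambda_n^{-\nu_d/(1-\nu_d)}$, the right side is strictly larger than the wrap-around threshold $H/(1-\nu_d)$.*

*Proof.* Apply Theorem 4.1 to the eigenvalues whose terms are positive. The $i$th term is at least $\max\{0,\log\lambda_i\}/(1-\nu_d)$. Under the last hypothesis, this inequality is strict for $i=n-1$. ∎

**Remark 4.3.** Proposition 2.5 and Theorem 4.1 use attacks that consist of a single burst. Hence Theorems 3.2 and 4.1 remain valid if the attacker must also satisfy the frequency condition of [17, Assumption 2.2] with $\Pi_f\ge1$. A frequency bound of this kind does not lower the minimal data rate.

## 5. Numerical example

Let $n=10$ and
$$A=\operatorname{diag}(0.91,\,0.92,\,\dots,\,0.99,\,1.4),\qquad C=B^\top=[1\ \cdots\ 1].$$
Only one mode is unstable. By Theorem 3.2, a wrap-around encoder works exactly when $N>1.4^{1/(1-\nu_d)}$. By Theorem 4.1, an interval encoder needs
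$$N>(\det A)\,1.4^{10\nu_d/(1-\nu_d)},\qquad\det A\approx0.879419 .$$
Evaluating the two conditions gives the following numbers of levels.

| DoS duration bound $\nu_d$ | $1/3$ | $1/2$ | $2/3$ | $3/4$ |
|---|---|---|---|---|
| Wrap-around encoder, exact minimum | 2 | 2 | 3 | 4 |
| Interval encoder, lower bound | 5 | 26 | 736 | 21284 |

With one bit per sample, a wrap-around encoder can be designed for every $\nu_d<1-\log_21.4\approx0.5146$. No interval encoder with one bit tolerates $\nu_d\ge0.197$.

More generally, replace the stable modes by any $n-1$ distinct numbers in $[0.9,1)$, and let $\nu_d=1/2$. Interval encoders then need $N>1.96\cdot1.26^{\,n-1}$, while two wrap-around levels suffice for every $n$.

## 6. Conclusion

When the DoS duration is bounded only from the initial time, keeping the output inside the quantization range can be expensive. For single-output plants with distinct positive eigenvalues, it can raise the required number of levels by a factor exponential in the order. For noise-free, stabilizable and detectable plants without unstable eigenvalue cycles, with known initial and DoS bounds, letting the index wrap around removes this cost entirely. An encoder with a clock, a loss counter and a gain table then needs no more levels than one that measures the whole state. The exact rate in the presence of unstable eigenvalue cycles remains open, as does the rate for gains that do not use acknowledgments.
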